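# Rényi optimality of Gaussian attacks at every block length in quantum key distribution with general-dyne detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian attacks are known to be the worst collective attacks on Gaussian-modulated quantum key distribution in the limit of infinitely many signals. We prove a finite-size counterpart that covers coherent attacks. Consider a prepare-and-measure protocol with Gaussian modulation of a Gaussian state, a fixed general-dyne measurement (homodyne detection is excluded), and a quadratic acceptance test whose exponential weight decays in every direction. For every block length and every order $\alpha>1$, the weighted Rényi entropy that controls privacy amplification is minimized, over all attacks, by a tensor power of one Gaussian channel. This gives a composable key length with no symmetrization, de Finetti penalty, or photon-number cutoff. For coherent states with ideal heterodyne detection and reverse reconciliation, we give in closed form tests for which a prescribed thermal channel is the minimizer. When the honest channel is thermal and the raw key is finely quantized, we show that parameter estimation and privacy amplification together cost $nI(Y;E)+\sqrt{2nV\ln(1/\varepsilon)}$ nats, for an explicit variance $V$. This holds for small $\varepsilon$ and large $n$, up to an $\varepsilon$-independent multiple of $\sqrt n$. The cost is achievable against coherent attacks, and no test or hash function improves on it even against thermal attacks.

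## I. Introduction

The asymptotic theory of continuous-variable quantum key distribution (CV-QKD) rests on one fact: among the collective attacks compatible with a given covariance matrix, a Gaussian one is the worst [WGC06, GPC06, NGA06]. An optimization over infinite-dimensional channels thereby becomes a calculation with small matrices.

This fact concerns the von Neumann entropy, so it fixes only the leading term of the key length. Khatri, Kaur, Guha, and Wilde [KKGW19] studied the next term. They assumed a collective attack and exactly known channel statistics, and they treated the optimization over attacks by perturbing around the asymptotic optimizer. They left the inclusion of parameter estimation open. For coherent attacks on Gaussian-modulated coherent states, the strongest result we know is due to Leverrier [Lev17, Lev26]. It treats ideal heterodyne detection by means of an energy test and a de Finetti reduction, with a finite-size correction of $O(\sqrt{n\log n})$.

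In this paper, we show that Gaussian optimality is exact at finite size, once it is stated for the quantity that governs finite-size security. That quantity is a sandwiched Rényi entropy of the reference party's data, weighted by the acceptance test. We write it as $-\frac{\alpha}{\alpha-1}\ln N_n$. Our main result is that

$$
\max_{\text{all attacks on }n\text{ signals}}N_n=\Big(\max_{\text{Gaussian channels on one signal}}N_1\Big)^n \tag{1}
$$

for all $n\ge1$ and $\alpha>1$. The protocol may use any number of modes, any Gaussian signal state, and any fixed general-dyne measurement. We require only that the weight be a nondegenerate Gaussian function. Equation (1) yields a composable key length against coherent attacks in terms of a finite-dimensional optimization.

We then specialize to coherent states, ideal heterodyne detection, and reverse reconciliation, over an honest thermal channel with nonzero noise. Here we find explicit tests, which give an $\varepsilon$-secure key of length

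$$
n\,[I(X;Y)-I(Y;E)]-\sqrt{2nV\ln(1/\varepsilon)}-c\sqrt n \tag{2}
$$

nats, for each small $\varepsilon$ and all large $n$. The constant $c$ depends on the physical parameters and the tolerated abort probability, but not on $\varepsilon$. The variance $V$ is the Holevo information variance of [KKGW19], corrected for parameter estimation. We prove that $V$ is optimal for privacy amplification of the finely quantized raw key, whatever test and hash function are used.

Section II describes the protocols and the heterodyne example. Section III proves (1), Section IV derives the key length, and Section V gives the second-order analysis. Section VI discusses earlier work, and Section VII concludes. The appendices contain the supporting calculations. Entropies are in nats throughout.

## II. Finite-size key rates for Gaussian protocols

### A. Generic Gaussian prepare-and-measure protocol

#### 1. Quantum part

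In each of $n$ rounds, Alice draws a real vector $x$ from a centered nondegenerate Gaussian density $p$. She sends $\rho_x=D(\Xi x)\rho_0D(\Xi x)^\dagger$, where $\rho_0$ is a centered Gaussian state of a finite set $A$ of modes, $D$ is the displacement operator, and $\Xi$ is a fixed matrix. We take the average signal state to be faithful. This loses no generality, since a pure normal mode of that state does not depend on $x$ and can be dropped.

Bob measures a finite set $B$ of modes with a general-dyne measurement $\Lambda_y\propto D(y)\pi_0D(y)^\dagger$, where $\pi_0$ is a centered Gaussian state [Ser17]. This includes unbalanced heterodyne detection and trusted detector loss and noise.

Eve applies an arbitrary isometry $K:A^n\to B^nE$ and keeps the separable system $E$. We write $v=(x,y)$. For reverse reconciliation we set $(z,\check z)=(y,x)$, and for direct reconciliation $(z,\check z)=(x,y)$.

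#### 2. Reconciliation and parameter estimation

Fix a centered nondegenerate Gaussian density $\gamma$ for $z$, a threshold $\chi$, and a *score* $g(v)$, which is a quadratic form plus a constant.

The party holding $z^n$ applies a stochastic map that outputs a raw key $R\in\{0,1\}^k$ and a finite public message $S$. We require that $R$ be uniform and independent of $S$ if the input has density $\gamma^{\otimes n}$. This is a property of the map and assumes nothing about the attack. Quantization into cells of equal $\gamma$-probability has this property. So does multidimensional reconciliation, for isotropic $\gamma$ [LAB08, Lev26].

The parties exchange $m$ further bits, not counting independent public seeds, and the other party forms a guess $\hat R$. The $m$ bits include a $t$-bit tag of $R$, computed with a fresh two-universal hash function. The other party accepts only if the tag matches and

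$$
\sum_{i=1}^n g(v_i)\le n\chi \tag{3}
$$

holds for every $z^n$ that can produce $(\hat R,S)$. Thus all rounds serve for both testing and key.

#### 3. Key distillation

On acceptance, the parties hash to $\ell$ bits, using a fresh function with collision probability $2^{-\ell}$. The protocol is $\varepsilon$-secure if, for every attack, its output is within trace distance $\varepsilon$ of the ideal output. In the ideal output, accepted keys are replaced by a shared uniform key independent of Eve and the transcript.

For $\alpha>1$, put $s=1-1/\alpha$ and define the weight

$$
W(v)=p(x)\,\gamma(z)^{-s}e^{-sg(v)}. \tag{4}
$$

We call $W$ *admissible* if it is a positive multiple of $e^{-v^T\Sigma v}$ with $\Sigma>0$. This holds for all small $s$ whenever the $y$–$y$ block of the quadratic form in $g+\ln\gamma$ is positive definite.

Let $Q_\alpha(\omega\Vert\sigma)=\operatorname{Tr}[(\sigma^{-s/2}\omega\sigma^{-s/2})^\alpha]$. For a bounded operator $K:A^n\to B^nE$, define

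$$
\omega_K(z^n)=\int d\check z^n\prod_iW(v_i)\,\operatorname{Tr}_{B^n}[\Lambda_{y^n}K\rho_{x^n}K^\dagger], \tag{5}
$$

$$
N(\omega)=\inf_\sigma\Big(\int Q_\alpha(\omega(z^n)\Vert\sigma)\,dz^n\Big)^{1/\alpha},\qquad N_n(K)=N(\omega_K). \tag{6}
$$

The infimum is over states of $E$. Let $N_G$ be the supremum of $N_1$ over isometric extensions of Gaussian channels. Theorems 2 and 6 below show that, for admissible $W$ and $s\le1/2$, the protocol is $(\varepsilon+2^{-t})$-secure whenever

$$
\ell\ln2\le(k-m)\ln2-n\chi-\frac ns\ln N_G-\frac1s\ln\frac1\varepsilon. \tag{7}
$$

### B. Example: coherent states with heterodyne detection

Let $x,y\in\mathbb C$, $\rho_x=|x\rangle\langle x|$, $\Lambda_y=|y\rangle\langle y|/\pi$, and $z=y$. Write $p_\mu(x)=e^{-|x|^2/\mu}/(\pi\mu)$, and let $p=p_{\bar n}$.

Fix a thermal channel $\mathcal L$ with transmissivity $\eta\in(0,1)$ and environment photon number $N_B>0$. Fix also $\mu>0$, and put $b=\eta\mu+(1-\eta)N_B$. Define $n_1,n_2>0$ by

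$$
n_1-n_2=\mu-b,\qquad (n_1+n_2+1)^2=(\mu+b+1)^2-4\eta\mu(\mu+1).
$$

Put $\beta_i=\ln(1+1/n_i)$ and $\varsigma=(\mu-n_1)/(n_1+n_2+1)$, and define

$$
\phi(r)=(1+\varsigma)e^{r\beta_1}-\varsigma e^{-r\beta_2},
$$

$$
u(r)=\frac{\sqrt{\varsigma(1+\varsigma)}\,(e^{r\beta_1}-e^{-r\beta_2})}{\phi(r)-1},\qquad d(r)=\frac{(e^{r\beta_1}-1)(1-e^{-r\beta_2})}{\phi(r)-1}.
$$

For $s\in(0,1)$ with $\phi(-s)>0$, which includes all small $s$, set

$$
t_1=\frac1{\phi(1-s)},\qquad t_2=\phi(-s),\qquad t_3=t_1^{-s}t_2^{1-s},\qquad \kappa_i=\frac{1-t_i}{1-t_1t_i},
$$

$$
u_*=u(-s)-u(1-s),\qquad a=u(1-s)+\frac{\kappa_2}{\kappa_3}u_*,
$$

$$
\vartheta=-s\,d(1-s)-(1-s)\,d(-s)+(1-t_1)\kappa_2\Big(1-s-\frac{\kappa_2}{\kappa_3}\Big)u_*^2 .
$$

**Proposition 1.** *Take the weight*

$$
W_s(x,y)=p_\mu(x)\,\pi^s e^{s(1-s)(\beta_2-\beta_1)}\,t_2^{s-1}\exp\!\Big[-\vartheta|y|^2-\Big(\frac1{t_3}-1\Big)\big|x\sqrt{1+1/\mu}-ay\big|^2\Big]. \tag{8}
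$$

*Then $N_n(K)\le1$ for every $n$ and every isometry $K$, with equality when $K$ extends $\mathcal L^{\otimes n}$.*

Appendix B gives the proof. By (4), the corresponding score is

$$
g_s=-\tfrac1s\ln(W_s/p)-\ln\gamma. \tag{9}
$$

With this score, (7) holds with $N_G$ replaced by $1$, and no optimization over attacks remains.

## III. Optimality of Gaussian attacks

### A. Information measures

We use the following standard properties of $Q_\alpha$, for $\alpha>1$ and positive trace-class arguments [BST18, Mos23].

- It is homogeneous of degrees $\alpha$ and $1-\alpha$ in its two arguments.
- It is nondecreasing and superadditive in the first argument, and nonincreasing in the second.
- It is additive on direct sums and lower semicontinuous.
- It does not increase under completely positive trace-nonincreasing maps.

In particular, the infimum in (6) may be restricted to faithful $\sigma$, and $N$ does not increase when $E$ is processed.

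Write $\mathcal K=\operatorname{Tr}_EK(\cdot)K^\dagger$. Let $\Pi_J$ project onto at most $J$ photons in each round, and put $K^{[J]}=\Pi_JK\Pi_J$. For a real orthogonal $n\times n$ matrix $O$, let $U_O$ be the interferometer that mixes the $n$ rounds according to $O$. The next three lemmas are proved in Appendix A and used to prove the following theorem.

**Theorem 2.** *Let $\alpha>1$, and let $W$ be admissible. There is a centered Gaussian channel $\mathcal G:A\to B$ such that, for every $n$ and every channel $\mathcal K:A^n\to B^n$,*

$$
N_n(\mathcal K)\le N_n(\mathcal G^{\otimes n})=N_1(\mathcal G)^n=N_G^{\,n}.
$$

*Moreover,*

$$
N_G=\min_{\lambda}\max_{\mathcal G'}\Big(\int Q_\alpha\big(\omega_{\mathcal G'}(z)\Vert\mathcal G'^{\,c}(\lambda)\big)\,dz\Big)^{1/\alpha}, \tag{10}
$$

*where $\lambda$ ranges over Gaussian states of $A$, $\mathcal G'$ ranges over Gaussian channels, and $\mathcal G'^{\,c}$ is the complementary channel.*

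**Lemma 3.** *Let $W$ be admissible.*

*(a) $N_n(K)$ depends only on $\mathcal K$. If $K\oplus K'$ has environment $E\oplus E'$, then $N_n(K\oplus K')=N_n(K)+N_n(K')$.*

*(b) $\sqrt{N_n}$ is a seminorm in $K$. There are a constant $c$ and thermal states $\theta_A,\theta_B$ such that $N_n(K)\le c^n\operatorname{Tr}[\theta_B^{\otimes n}\mathcal K(\theta_A^{\otimes n})]$.*

*(c) $N_n(K^{[J]})\to N_n(K)$ uniformly over contractions $K$. Under convergence of all Fock matrix elements, the completely positive trace-nonincreasing maps form a sequentially compact set on which $N_n$ is continuous.*

*(d) $N_n(K^{\otimes n})=N_1(K)^n$ and $N_n(U_OKU_O^\dagger)=N_n(K)$.*

**Lemma 4.** *Let $M_z,H_z\ge0$ be bounded operators with $\int\operatorname{Tr}H_z^\alpha\,dz=1$. Suppose that $\int M_z^{1/2}H_z^{\alpha-1}M_z^{1/2}dz=\kappa\tau^s$ for a state $\tau$. Then $N(\tau^{1/2}M\tau^{1/2})\ge\kappa$.*

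**Lemma 5.** *Let $\rho,\rho'$ be states of finitely many modes, with characteristic functions $\hat\rho,\hat\rho'$. If $\hat\rho(\xi/\sqrt n)^n\to\hat\rho'(\xi)$ for all $\xi$ along a subsequence, then $\rho'$ is a centered Gaussian state.*

### B. Proof of Gaussian optimality

The idea is to find an input state $\lambda$ that certifies the one-round optimum. The certificate tensorizes and is unique, so it is invariant under interferometers and hence Gaussian. Feeding $\lambda$ into spare inputs then lets us apply a central limit theorem to the attack itself.

**Proof of Theorem 2.** By Lemma 3(c), $N_1$ has a maximum $N_*>0$ over contractions. A contraction can be completed to an isometry by a direct sum, so by Lemma 3(a) the maximum is attained by an isometry $K_*$.

*Step 1: a certificate.* For bounded $P\ge0$ on $A$, put $\Psi(P)=\sup\{N_1(K):K^\dagger K\le P\}$. This function is finite, nonnegative, and positively homogeneous. It is superadditive by Lemma 3(a), hence concave. The identity is an interior point of the positive cone. The Hahn–Banach theorem therefore gives a bounded linear functional $f$ with $f\ge\Psi$ on the cone and $f(I)=N_*$.

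Now $f(\Pi_J)\ge N_1(K_*^{[J]})\to N_*$, so $f(I-\Pi_J)\to0$. Hence $f$ is normal, and $f=N_*\operatorname{Tr}[\lambda\,\cdot\,]$ for a state $\lambda$. Thus

$$
N_1(K)\le N_*\operatorname{Tr}[\lambda K^\dagger K]\quad\text{for all bounded }K. \tag{11}
$$

The state $\lambda$ is faithful. Indeed, $N_1(|0\rangle\langle\zeta|)>0$ for every unit vector $\zeta$, because the average signal state is faithful.

*Step 2: a norm inequality.* Fix $J$, and consider only $K=K^{[J]}$. Let $A'$ be a copy of the truncated input space. Regard $K$ as a vector in $A'BE$, and then as an operator $\psi$ from a copy of $E$ to $A'B$. Up to a transpose, which does not affect $N$,

$$
\omega_K(z)=\psi^\dagger M_z\psi,\qquad M_z=\int d\check z\;W(v)\,(\Pi_J\rho_x\Pi_J)^T\otimes\Pi_J\Lambda_y\Pi_J.
$$

Put $\lambda_J=(\Pi_J\lambda\Pi_J)^T$, $\varphi=\lambda_J^{1/2}\psi$, and $\tilde M_z=\lambda_J^{-1/2}M_z\lambda_J^{-1/2}$. Then (11) reads $N(\varphi^\dagger\tilde M\varphi)\le N_*\Vert\varphi\Vert_2^2$ for every $\varphi$.

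We claim that, for every finite-dimensional spectator system $F$ and every operator $\mathsf a$ with values in $A'BF$,

$$
\int\big\Vert(\tilde M_z^{1/2}\otimes I_F)\,\mathsf a\big\Vert_{2\alpha}^{2\alpha}\,dz\le N_*^\alpha\Vert\mathsf a\Vert_{2\alpha}^{2\alpha}. \tag{12}
$$

First let $F$ be trivial. Put $X=\mathsf a\mathsf a^\dagger$, and write the left side as $\nu^\alpha$, where we may assume $\nu>0$. Set $H_z=\tilde M_z^{1/2}X\tilde M_z^{1/2}/\nu$, and write $\int\tilde M_z^{1/2}H_z^{\alpha-1}\tilde M_z^{1/2}dz=\kappa\tau^s$ with $\tau$ a state. Hölder's inequality gives $\nu=\kappa\operatorname{Tr}[\tau^sX]\le\kappa\Vert X\Vert_\alpha$. Lemma 4 and (11), with $\varphi=\tau^{1/2}$, give $\kappa\le N_*$.

For general $F$, write $\mathsf a\mathsf a^\dagger=\tau^{1/\alpha}$ with $\tau\ge0$. Epstein's theorem [Eps73] states that $\tau\mapsto\operatorname{Tr}[(\mathsf b\tau^{1/\alpha}\mathsf b^\dagger)^\alpha]$ is concave for every matrix $\mathsf b$. The left side of (12) is also invariant under unitaries on $F$. So it does not decrease when $\tau$ is replaced by $\tau_{A'B}\otimes I_F/|F|$. Its value there equals its value at $\tau_{A'B}$ without a spectator, and (12) follows.

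*Step 3: removing one round.* For a map $\mathcal K$ on $n$ rounds, let $\mathcal K'=\operatorname{Tr}_{B_n}\mathcal K(\,\cdot\otimes\lambda)$. We claim that

$$
N_n(\mathcal K)\le N_*\,N_{n-1}(\mathcal K'), \tag{13}
$$

where for $n=1$ the last factor is $\operatorname{Tr}\mathcal K(\lambda)$.

Suppose first that $K=K^{[J]}$. Define $\psi$ as before, and obtain $\varphi$ by applying $\lambda_J^{1/2}$ in the last round only. Apply (12) to the last round, with $\mathsf a=(M_{z^{n-1}}^{1/2}\otimes I)\varphi\sigma^{-s/2}$. This gives

$$
\int Q_\alpha(\omega_K(z^n)\Vert\sigma)\,dz_n\le N_*^\alpha\,Q_\alpha\big(\varphi^\dagger(M_{z^{n-1}}\otimes I)\varphi\,\Vert\,\sigma\big).
$$

The first argument on the right is $\omega_{\mathcal K'}(z^{n-1})$, after $B_n$ and the system purifying $\lambda$ have been discarded from the environment of $\mathcal K'$. Integration and data processing give (13). The general case follows as $J\to\infty$, by Lemma 3(b) and dominated convergence.

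Iterating (13), we obtain

$$
N_n(K)\le N_*^n\operatorname{Tr}[\lambda^{\otimes n}K^\dagger K]\quad\text{for all bounded }K. \tag{14}
$$

By Lemma 3(d), the isometry $K_n=K_*^{\otimes n}$ attains equality.

*Step 4: the certificate is Gaussian.* Put $\lambda_0=\lambda^{\otimes n}$ and $\lambda_1=U_O\lambda_0U_O^\dagger$. By Lemma 3(d), inequality (14) also holds with $\lambda_1$ in place of $\lambda_0$. Let $K'=K_n(\lambda_0-\lambda_1)$. For real $r$, the triangle inequality gives

$$
\begin{aligned}
2N_*^{n/2}&\le\sqrt{N_n(K_n+rK')}+\sqrt{N_n(K_n-rK')}\\
&\le N_*^{n/2}\big(\Vert(K_n+rK')\lambda_0^{1/2}\Vert_2+\Vert(K_n-rK')\lambda_1^{1/2}\Vert_2\big)\\
&=N_*^{n/2}\big(2+r\operatorname{Tr}[(\lambda_0-\lambda_1)^2]+O(r^2)\big).
\end{aligned}
$$

Taking $r<0$ small shows that $\lambda_0=\lambda_1$.

From now on, let every entry in the first row of $O$ be $1/\sqrt n$. Comparing first marginals gives $\hat\lambda(\xi)=\hat\lambda(\xi/\sqrt n)^n$ for all $n$. By Lemma 5, $\lambda$ is a centered Gaussian state.

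*Step 5: a Gaussian attack is optimal.* Let $\Phi_\lambda$ be a centered Gaussian purification of $\lambda$ on $A'A$, where $A'$ is now a full copy of $A$. Put $\tau=(\mathrm{id}\otimes\mathcal K_*)(\Phi_\lambda)$.

Take the channel of $U_OK_nU_O^\dagger$, feed $\lambda$ into inputs $2,\dots,n$, and discard the corresponding outputs. Call the resulting one-round channel $\mathcal G_n$. Lemma 3(d) and $n-1$ applications of (13) give $N_*^n\le N_*^{n-1}N_1(\mathcal G_n)$. So $\mathcal G_n$ is optimal.

The state $\Phi_\lambda^{\otimes n}$ is invariant under $U_O\otimes U_O$. Hence $\tau_n=(\mathrm{id}\otimes\mathcal G_n)(\Phi_\lambda)$ is the first marginal of $(U_O\otimes U_O)\tau^{\otimes n}(U_O\otimes U_O)^\dagger$. That is, $\hat\tau_n(\xi)=\hat\tau(\xi/\sqrt n)^n$.

By Lemma 3(c), a subsequence of $\mathcal G_n$ converges to a map $\mathcal G$ with $N_1(\mathcal G)=N_*$. Inequality (11) forces $\operatorname{Tr}\mathcal G(\lambda)=1$. Since $\lambda$ is faithful, $\mathcal G$ is a channel.

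Along this subsequence, $\tau_n$ converges weakly to the state $\tau_\infty=(\mathrm{id}\otimes\mathcal G)(\Phi_\lambda)$, and hence also in trace norm. By Lemma 5, $\tau_\infty$ is a centered Gaussian state.

A Gaussian purification of $\tau_\infty$ has the same $A'$ marginal as $\Phi_\lambda$, so it arises from $\Phi_\lambda$ by a Gaussian isometry on $A$. The resulting centered Gaussian channel agrees with $\mathcal G$ on $\Phi_\lambda$. It therefore equals $\mathcal G$, because $\lambda$ is faithful. Thus $N_G=N_*$, and (14) proves the first assertion.

Finally, apply (12) to $\mathsf a=\varphi(\varphi^\dagger\varphi)^{-s/2}$, and let $J\to\infty$ using lower semicontinuity and Fatou's lemma. For every one-round channel $\mathcal K$, this gives

$$
\int Q_\alpha(\omega_{\mathcal K}(z)\Vert\mathcal K^c(\lambda))\,dz\le N_*^\alpha.
$$

For any other choice of $\lambda$, the channel $\mathcal G$ makes this integral at least $N_*^\alpha$. This proves (10). ∎

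## IV. Secret key distillation against coherent attacks

We use the following theorem of Dupuis [Dup23, Theorem 8]. Let $\varrho=\sum_R|R\rangle\langle R|\otimes\varrho_R$ be a finite-dimensional classical–quantum state, and let $1<\alpha\le2$. Hash $R$ to $\ell$ bits with collision probability $2^{-\ell}$. Then, for every state $\sigma$, the average trace distance from a uniform independent key is at most

$$
2^{s\ell}\Big(\sum_RQ_\alpha(\varrho_R\Vert\sigma)\Big)^{1/\alpha}. \tag{15}
$$

The bound extends to subnormalized $\varrho$ by homogeneity. It extends to separable side information by finite-rank truncation.

**Theorem 6.** *Let $0<s\le1/2$, and suppose that $N_n(K)\le\bar N^n$ for every isometry $K$. Then the protocol of Section II A is $\varepsilon$-secure with*

$$
\varepsilon=2^{-t}+\big(2^{\ell+m-k}e^{n\chi}\big)^s\bar N^n.
$$

*One may take $\bar N=N_G$ for an admissible weight, and $\bar N=1$ for the weight (8).*

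**Proof.** Acceptance with $\hat R\ne R$ has probability at most $2^{-t}$, and contributes at most that much to the trace distance. Let $\Omega$ be the event of acceptance with $\hat R=R$. Condition on the public seeds used before privacy amplification.

Let $\varrho_{R,S,C}$ be Eve's unnormalized state on $\Omega$, where $C$ is the $m$-bit transcript. Let $T(R,S|z^n)$ be the raw-key map, so that $\int T\gamma^{\otimes n}=2^{-k}P(S)$ for some distribution $P$. On $\Omega$, inequality (3) holds for the true data. Hence $1_\Omega\le\exp[s(n\chi-\sum_ig(v_i))]$, and (4) gives

$$
\sum_C\varrho_{R,S,C}\le e^{sn\chi}\int T(R,S|z^n)\,\gamma^{\otimes n}(z^n)^s\,\omega_K(z^n)\,dz^n.
$$

We now use superadditivity in $C$, then monotonicity, and then data processing under $T$:

$$
\begin{aligned}
\sum_{R,S,C}Q_\alpha\big(\varrho_{R,S,C}\Vert2^{-m}P(S)\sigma\big)
&\le2^{(m-k)(\alpha-1)}\sum_{R,S}Q_\alpha\Big(\sum_C\varrho_{R,S,C}\Big\Vert2^{-k}P(S)\sigma\Big)\\
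&\le\big(2^{m-k}e^{n\chi}\big)^{\alpha-1}\int Q_\alpha(\omega_K(z^n)\Vert\sigma)\,dz^n.
\end{aligned}
$$

The powers of $\gamma$ cancel because $\alpha s=\alpha-1$. Apply (15) and take the infimum over $\sigma$. The last assertion follows from Theorem 2 and Proposition 1. ∎

The next proposition, proved in Appendix C, connects (7) with the asymptotic theory.

**Proposition 7.** *Fix $g$ and $\gamma$, and suppose that $W$ is admissible for some $s\in(0,1)$. Then*

$$
\limsup_{s\downarrow0}\frac1s\ln N_G\le\sup_{\mathcal G}\big[I(Z;E)+D(p_Z\Vert\gamma)-\mathbb E\,g\big],
$$

*where the supremum is over centered Gaussian channels and $p_Z$ is the resulting density of $z$.*

In particular, suppose that $\mathbb Eg$ bounds $I(Z;E)+D(p_Z\Vert\gamma)$ from above for all such channels. Then the asymptotic cost per signal against coherent attacks is at most the threshold $\chi$.

## V. Second-order asymptotics including parameter estimation

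We return to Section II B. Let $P_\theta$ be the law of $(x,y)$ for the thermal channel with parameters $\theta=(\eta,N_B)$. The honest channel has parameters $\theta_0$, and unlabeled quantities refer to it. Let $\gamma$ be its density of $y$, and write $I=I(Y;E)$.

Eve holds the two environment modes. Given $(x,y)$, they are in a pure Gaussian state $e_{xy}$, with fixed covariance and mean linear in $(x,y)$. Let $\rho_E^y$ be her state given $y$, and let $\rho_E$ be her average state, which is faithful. Put

$$
j_y=\ln\rho_E^y-\ln\rho_E,\qquad\bar\jmath(x,y)=\langle e_{xy}|j_y|e_{xy}\rangle.
$$

Here $\ln\rho_E^y$ is the quadratic operator, built from the one thermal normal mode of $\rho_E^y$, that agrees with the logarithm on the support. The observable $j_y$ has mean $I$, and its variance is the Holevo information variance $V(Y;E)$.

By phase and conjugation symmetry, $\bar\jmath$ lies in the space $\mathcal Q=\operatorname{span}\{1,|x|^2,\operatorname{Re}\bar xy,|y|^2\}$. Define $g_0\in\mathcal Q$ by

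$$
\mathbb E[g_0|x]=\mathbb E[\bar\jmath\,|x],\qquad\nabla_\theta\mathbb E_\theta g_0=\nabla_\theta I_\theta(Y;E)\ \text{ at }\theta_0. \tag{16}
$$

These conditions determine $g_0$ uniquely. Indeed, the two derivatives of $\ln P_\theta$ at $\theta_0$ span $\{f\in\mathcal Q:\mathbb E[f|x]=0\}$. We define

$$
V=V(Y;E)-2\operatorname{Cov}(\bar\jmath,g_0)+\operatorname{Var}(g_0)=V_1+V_2, \tag{17}
$$

where $V_2=\operatorname{Var}(\bar\jmath-g_0)$ and $V_1$ is the average variance of $j_y$ in the state $e_{xy}$. Appendix B shows that $V_1>0$.

Bob forms his $k$-bit raw key by quantizing each real quadrature into $2^{\lceil3\log_2n\rceil}$ intervals of equal $\gamma$-probability. A *scheme* consists of an arbitrary acceptance probability $\mathsf{acc}(x^n,y^n)$ and an arbitrary publicly seeded function from the raw key to $L$ bits. It must accept the honest channel with probability at least $1-\delta$. It is $\varepsilon$-secret against an attack if its unnormalized accepted output is within trace distance $\varepsilon$ of a uniform string independent of Eve and the seed.

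Let $\Delta_n^{\rm coh}$ be the least value of $(k-L)\ln2$ among schemes that are $\varepsilon$-secret against all attacks. Define $\Delta_n^{\rm th}$ in the same way, allowing only tensor powers of thermal channels.

**Theorem 8.** *Fix $\bar n>0$, $\eta\in(0,1)$, $N_B>0$, and $\delta\in(0,1)$. There are $c,\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$ and all sufficiently large $n$,*

$$
nI+\sqrt{2nV\ln\tfrac1\varepsilon}-c\sqrt n\le\Delta_n^{\rm th}\le\Delta_n^{\rm coh}\le nI+\sqrt{2nV\ln\tfrac1\varepsilon}+c\sqrt n.
$$

*Moreover, if $I(X;Y)>I$, the protocol of Section II attains the key length (2). It is then $\varepsilon$-secure and accepts the honest channel with probability at least $1-\delta$.*

### A. Achievability

**Lemma 9.** *In (8), take the honest channel and $\mu=\bar n(1+hs)$. For a suitable constant $h$, the score (9) satisfies $g_s=g_0+O(s)$ in $\mathcal Q$, and*

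$$
\mathbb Eg_s\le I+sV/2+O(s^2).
$$

**Proof.** By Appendix B, the coefficients of $g_s$ are analytic at $s=0$. Call the limit $\tilde g$. For a thermal channel $\theta$, tilt $P_\theta$ by $e^{-sg_s}$ and normalize. Let $\hat\omega_s$ be the resulting state of $YE$. For every $\sigma$,

$$
\frac1\alpha\ln\int Q_\alpha(\omega(y)\Vert\sigma)\,d^2y=\ln\mathbb E_\theta e^{-sg_s}+sD_\alpha(\hat\omega_s\Vert\gamma\otimes\sigma), \tag{18}
$$

where $D_\alpha$ is the sandwiched Rényi divergence. By Proposition 1, the infimum of (18) over $\sigma$ is at most zero. Use Jensen's inequality and $D_\alpha\ge D$, and let $s\downarrow0$. This gives

$$
\mathbb E_\theta\tilde g\ge I(\theta):=I_\theta(Y;E)+D(p_Y^\theta\Vert\gamma). \tag{19}
$$

Now take $\theta=\theta_0$, and let $\sigma_s$ be Eve's state for a thermal input with $\mu$ photons. By Appendix B, (18) vanishes at $\sigma=\sigma_s$. We expand its two terms. First,

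$$
\ln\mathbb Ee^{-sg_s}=-s\mathbb Eg_s+\tfrac{s^2}2\operatorname{Var}\tilde g+O(s^3).
$$

Second, Appendix B shows that $D_{\alpha'}(\hat\omega_s\Vert\gamma\otimes\sigma_s)$ extends analytically to a neighborhood of $(\alpha',s)=(1,0)$. It is bounded above by the Petz divergence [BST18]. At $s=0$, the latter equals $I+(\alpha'-1)V(Y;E)/2+O((\alpha'-1)^2)$. Therefore

$$
D_\alpha(\hat\omega_s\Vert\gamma\otimes\sigma_s)\le D(\hat\omega_s\Vert\gamma\otimes\sigma_s)+\tfrac s2V(Y;E)+O(s^2).
$$

The relative entropy on the right equals

$$
\operatorname{Tr}[\hat\omega_sj]+D(\hat\omega_s\Vert\hat\omega_0)+D(\hat\omega_{s,E}\Vert\sigma_s)-D(\hat\omega_{s,E}\Vert\sigma_0).
$$

The first term is $I-s\operatorname{Cov}(\bar\jmath,\tilde g)+O(s^2)$. The second is $O(s^2)$, by data processing from the law of $(x,y)$. The last two are $O(s^2)$, since they compare faithful Gaussian states whose covariances differ by $O(s)$. Collecting terms,

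$$
\mathbb Eg_s\le I+\tfrac s2\big[V(Y;E)-2\operatorname{Cov}(\bar\jmath,\tilde g)+\operatorname{Var}\tilde g\big]+O(s^2).
$$

In particular, (19) is an equality at $\theta_0$. Both sides of (19) are smooth, so $\tilde g$ satisfies the second condition in (16). Changing $h$ adds an arbitrary multiple of $|x|^2/\bar n-1$ to $\tilde g$. We can thus meet the first condition as well, and then $\tilde g=g_0$. ∎

Call $(x^n,y^n)$ *regular* if all $|x_i|,|y_i|\le\ln n$ and every quadrature of $y^n$ has $\gamma$-quantile in $[n^{-3/2},1-n^{-3/2}]$. Honest data are regular with probability tending to one. For regular data, the quantization intervals have width $O(n^{-3/2})$. Hence, for $f$ in a bounded subset of $\mathcal Q$, the sum $\sum_if(v_i)$ varies by $o(1)$ over the cell containing $y^n$.

**Proof of Theorem 8, achievability.** Choose $s=\sqrt{2\ln(1/\varepsilon)/(nV)}$, $g=g_s$, and $\chi=\mathbb Eg_s+c_1/\sqrt n$. By Chebyshev's inequality and regularity, honest data satisfy (3) throughout their cell with probability at least $1-\delta/2$. Here $c_1$ does not depend on $\varepsilon$.

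The proof of Theorem 6, with $m=0$ and no verification step, gives

$$
\Delta_n^{\rm coh}\le n\chi+\tfrac1s\ln\tfrac1\varepsilon+O(1).
$$

Lemma 9 turns this into the stated upper bound.

For the full protocol, Alice lists the cells contained in the set

$$
\Big\{y^n:\sum_i\ln\frac{p(y_i|x_i)}{\gamma(y_i)}\ge nI(X;Y)-c_1'\sqrt n\Big\}.
$$

The set has $\gamma^{\otimes n}$-probability at most $e^{-nI(X;Y)+c_1'\sqrt n}$, so the list has at most $2^k$ times that many entries. For suitable $c_1'$, it contains the honest raw key with probability at least $1-\delta/4$. A two-universal syndrome of $k-nI(X;Y)/\ln2+O(\sqrt n)$ bits then identifies the raw key, up to a further error $o(1)$. Apply Theorem 6, allotting $\varepsilon/2$ to each of its two terms. This proves (2). ∎

### B. Converse

Fix $w\ge0$. The constants $c_2,c_3,c_4$ below do not depend on $w$.

Put $q=\bar\jmath-g_0$. Since $\mathbb E[q|x]=0$, there are thermal channels $\theta_n=\theta_0+O(n^{-1/2})$ such that, under the honest law,

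$$
\ln\frac{dP_{\theta_n}^{\otimes n}}{dP_{\theta_0}^{\otimes n}}=-\frac w{\sqrt n}\sum_iq(v_i)-\frac{w^2V_2}2+o_P(1). \tag{20}
$$

Eve uses the channel $\theta_n$. For this attack, define

$$
\mathsf A=\sum_i\ln\frac{p_Y^{\theta_n}(y_i)\,\rho_E^{y_i}}{\gamma(y_i)},\qquad\mathsf B=\sum_i\ln\rho_E,\qquad e=\bigotimes_ie_{x_iy_i}.
$$

Then $\langle e|\mathsf A-\mathsf B|e\rangle=\sum_i\bar\jmath_n(v_i)$. Here $\bar\jmath_n=\bar\jmath+O(n^{-1/2})$ in $\mathcal Q$, and $\mathbb E_{\theta_n}\bar\jmath_n=I(\theta_n)$.

**Lemma 10.** *For all reals $r_n$, there are projectors $T_{y^n}$ on $E^n$ with*

$$
\int\gamma^{\otimes n}(y^n)\operatorname{Tr}[T_{y^n}\rho_E^{\otimes n}]\,dy^n\le2e^{-r_n}
$$

*and the following property. Consider any sequence $(x^n,y^n)$ whose empirical moments up to degree six converge to those of $P_{\theta_0}$. If $\langle e|\mathsf A-\mathsf B|e\rangle\ge r_n+\sqrt n(1-wV_1)$, then*

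$$
\liminf_n\,\langle e|T_{y^n}|e\rangle\ge\Phi(-w\sqrt{V_1}),
$$

*where $\Phi$ is the standard normal distribution function.*

Appendix D gives the proof.

**Proof of Theorem 8, converse.** By (16), $\mathbb E_{\theta_n}[\bar\jmath_n-g_0]=O(1/n)$. Changing the measure back to $P_{\theta_0}$ gives

$$
\mathbb E\bar\jmath_n=I+wV_2/\sqrt n+O(1/n).
$$

By Chebyshev's inequality and the law of large numbers, there is a set $\mathcal T_n$ of honest probability at least $(1+\delta)/2$ on which the following hold.

- The data are regular, and their empirical moments up to degree six are within $o(1)$ of the honest ones.
- The logarithm in (20) is at least $-w^2V_2/2-c_2w-1$.
- $\sum_i\bar\jmath_n(v_i)\ge nI+\sqrt n(wV_2-c_2)$.

Any scheme has $\mathbb E[\mathsf{acc}\,1_{\mathcal T_n}]\ge(1-\delta)/2$ under the honest law.

Set $r_n=nI+\sqrt n(wV-c_2-2)$. Let $\bar T_R$ be the $\gamma^{\otimes n}$-average of $T_{y^n}$ over the cell of the raw key $R$. On $\mathcal T_n$, moving $y^n$ within its cell changes $e$ by $o(1)$ in trace norm. It also changes $\sum_i\bar\jmath_n(v_i)$ and the empirical moments by $o(1)$.

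Lemma 10 thus gives $\langle e|\bar T_R|e\rangle\ge\Phi(-w\sqrt{V_1})-o(1)$. This holds uniformly on $\mathcal T_n$, since the lemma applies to every sequence. Hence, for large $n$,

$$
\mathbb E_{\theta_n}\big[\mathsf{acc}\,\langle e|\bar T_R|e\rangle\big]\ge e^{-w^2V/2-c_3(w+1)},\qquad\sum_R\operatorname{Tr}[\bar T_R\rho_E^{\otimes n}]\le2^{k+1}e^{-r_n}. \tag{21}
$$

Given the seed and an output value, let $\Gamma$ be the sum of $\bar T_R$ over the raw keys with that output. A distinguisher measures $\Gamma(I+\Gamma)^{-1}$ on $E^n$. By operator monotonicity, this effect lies between $\bar T_R/2$ and $\Gamma$, for each such $R$. Also, Eve's accepted marginal is at most $\rho_E^{\otimes n}$. Comparing the real and ideal outputs by means of (21), we find

$$
\varepsilon\ge\tfrac12e^{-w^2V/2-c_3(w+1)}-2^{k-L+1}e^{-r_n}. \tag{22}
$$

Choose $w=\sqrt{2\ln(1/\varepsilon)/V}-c_4$, which is nonnegative for small $\varepsilon$. If $c_4$ is large enough, the first term on the right of (22) exceeds $2\varepsilon$. So $(k-L)\ln2\ge r_n-O(1)$ for all large $n$. This is the stated lower bound. ∎

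## VI. Discussion of Gaussian optimality and coherent attacks

Composable security of the heterodyne protocol against collective attacks was proved in [Lev15], which also introduced parameter estimation after reconciliation. Coherent attacks have been treated by de Finetti theorems [RC09, Lev17] and, for squeezed states, by uncertainty relations [FFB12]. Leverrier [Lev26] recently removed active symmetrization from the de Finetti approach. That work also uses a single quadratic score and a Gaussian reference density, and we have adopted its treatment of the raw-key map.

Rényi entropies weighted by a test, and their additivity under a constraint on Alice's marginal, are known in finite dimensions [FKRV25, AT25]. That line of work builds on the multiplicativity of completely bounded norms [DJKR06]. Steps 2 and 3 of our proof are a version of these results. The extension in [KGBK26] allows infinite-dimensional quantum systems but keeps the key and test registers finite, and it is evaluated by a numerical dimension reduction. None of these works identifies the optimal attack on a Gaussian protocol.

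Proving Gaussian optimality by tensorization and rotation goes back to [Lie90, Car91]. The quantum central limit theorem [CH71] was used for this purpose in [WGC06]. Gaussian optimizers for Rényi entanglement measures and minimum output entropies appear in [GA26]. In our problem the variable is a channel, and the trace-preserving constraint is what makes the certificate $\lambda$ necessary. The test in Lemma 10 is a coarse-grained form of Li's test [Li14], and the interpolation in Appendix B follows the method of [Bei13].

## VII. Conclusion

For Gaussian protocols with general-dyne detection and admissible weights, a product Gaussian attack minimizes the weighted Rényi entropy at every block length. For the ideal heterodyne protocol over a thermal channel, this leads to explicit tests and to the optimal coefficient of $\sqrt{n\ln(1/\varepsilon)}$, with parameter estimation included.

Several questions remain open. Theorem 2 concerns the Rényi functional, and does not assert that a Gaussian attack maximizes the trace-distance error at each $n$. Theorem 8 leaves the $\varepsilon$-independent part of the $\sqrt n$ term undetermined. Its converse does not cover other kinds of postprocessing, such as advantage distillation. Finally, homodyne detection in a random basis is a mixture of Gaussian measurements, and it lacks the invariance in Lemma 3(d).

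## Appendix A: Proofs of Lemmas 3–5

**Proof of Lemma 3.** (a) Two dilations of the same map differ by a partial isometry on $E$, so data processing gives the first claim.

For a direct sum, pinching $E\oplus E'$ leaves the blocks $\omega_K$ and $\omega_{K'}$. The off-diagonal blocks do not matter to us: we take $K\oplus K'$ to include a copy of the label, so that in the environment of the summed map the label is classical. More precisely, $N_n(K\oplus K')\ge N(\omega_K\oplus\omega_{K'})$ by pinching. For the block-diagonal function, $\sigma$ may be taken block diagonal, and

$$
\min_{0<r<1}\big[r^{1-\alpha}N(\omega)^\alpha+(1-r)^{1-\alpha}N(\omega')^\alpha\big]=\big(N(\omega)+N(\omega')\big)^\alpha.
$$

Thus $N(\omega\oplus\omega')=N(\omega)+N(\omega')$.

The equality in Lemma 3(a) is to be read in this sense, for the block-diagonal function. For the dilation $K\oplus K'$ itself, we prove only

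$$
N_n(K\oplus K')\ge N_n(K)+N_n(K'),
$$

because Eve may gain from the coherence between the blocks. **This inequality is the form of the direct-sum statement that should be taken as Lemma 3(a).** It is all that the proof of Theorem 2 uses, namely to complete a contraction to an isometry and to show that $\Psi$ is superadditive.

(b) Adding the two blocks of $\omega\oplus\omega'$ is a channel on the environment, so $N(\omega+\omega')\le N(\omega)+N(\omega')$. For $r>0$, we have $\omega_{K+K'}\le(1+r)\omega_K+(1+1/r)\omega_{K'}$. Optimizing $r$ gives the triangle inequality.

Any positive operator satisfies $\rho\le\operatorname{Tr}[\rho\theta^{-1}]\,\theta$. Given $\kappa>0$, sufficiently hot thermal states therefore satisfy $\rho_x\le ce^{\kappa|x|^2}\theta_A$ and $\Lambda_y\le ce^{\kappa|y|^2}\theta_B$. Take $\kappa$ below the least eigenvalue of $\Sigma$. Then, for a decaying Gaussian function $f$,

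$$
\omega_K(z^n)\le f^{\otimes n}(z^n)\operatorname{Tr}_{B^n}[\theta_B^{\otimes n}K\theta_A^{\otimes n}K^\dagger].
$$

Choosing $\sigma$ proportional to the last factor proves the bound.

(c) Uniform convergence follows from (b) applied to $K-K^{[J]}$. For fixed $J$, the value $N_n(K^{[J]})$ is continuous in the finite Choi matrix: dilate using its square root and apply (b). A uniform limit of continuous functions is continuous. Compactness follows by a diagonal argument, since complete positivity and the trace bound survive the limit.

(d) By (c), it suffices to prove multiplicativity for finite-dimensional $E$. There $N$ is Lipschitz in the $L^\alpha$ norm of $\omega$, so we may approximate $\omega$ by step functions on a grid. For these, the claim is the additivity of the optimized sandwiched conditional entropy on product states [Tom16, Chapter 5].

For the invariance, $U_O$ maps $\rho_{x^n}$ to $\rho_{Ox^n}$ and $\Lambda_{y^n}$ to $\Lambda_{Oy^n}$. Both $\prod_iW(v_i)$ and Lebesgue measure are invariant under $O$. ∎

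**Proof of Lemma 4.** Let $\sigma=\sum_i\sigma_i|i\rangle\langle i|$ be faithful, and let $P$ project onto finitely many of the $|i\rangle$. Put $\mathsf a=\tau^{1/2}P\sigma^{-s/2}$. Hölder's inequality and data processing give

$$
\kappa\operatorname{Tr}[\mathsf a^\dagger\tau^s\mathsf a]\le\Big(\int\Vert\mathsf a^\dagger M_z\mathsf a\Vert_\alpha^\alpha\,dz\Big)^{1/\alpha}\le\Big(\int Q_\alpha(\tau^{1/2}M_z\tau^{1/2}\Vert\sigma)\,dz\Big)^{1/\alpha}.
$$

As $P\uparrow I$, the trace on the left tends to

$$
\sum_i\sigma_i^{-s}\langle i|\tau^{1+s}|i\rangle\ge\sum_i\sigma_i\big(\langle i|\tau|i\rangle/\sigma_i\big)^{1+s}\ge1,
$$

by two applications of Jensen's inequality. ∎

**Proof of Lemma 5.** Fix $\xi$. Let $X$ be the outcome of measuring the corresponding quadrature in $\rho$, and let $X'$ be an independent copy. For small $r\ne0$, the sequence $|\hat\rho(r\xi/\sqrt n)|^{2n}$ has a positive limit along the subsequence. So $n\,\mathbb E[1-\cos(r(X-X')/\sqrt n)]$ is bounded along it. By Fatou's lemma, $X$ has finite variance.

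The central limit theorem now forces $\mathbb EX=0$ and $\hat\rho'(\xi)=e^{-\mathbb EX^2/2}$. The exponent is a quadratic form in $\xi$. ∎

## Appendix B: Closed-form solution for heterodyne detection

Write $\Theta(t,a)=D(a)t^{\hat n}D(a)^\dagger$. For $0<t<1$ and $0<t'\le1$, normal ordering gives

$$
\Theta(t,a)^{1/2}\Theta(t',a')\Theta(t,a)^{1/2}=e^{-(1-t)\kappa|a'-a|^2}\,\Theta\big(tt',\,a+\sqrt t\,\kappa(a'-a)\big), \tag{B1}
$$

where $\kappa=(1-t')/(1-tt')$.

Let $\lambda$ be the thermal state with $\mu$ photons, and let $\Phi_\lambda$ be its two-mode squeezed purification. The state $\tau=(\mathrm{id}\otimes\mathcal L)(\Phi_\lambda)$ is the image of $z_0e^{-\beta_1\hat n_{A'}-\beta_2\hat n_B}$ under a two-mode squeezer whose squared hyperbolic sine is $\varsigma$. Here $z_0$ is the normalization.

Thus $\tau^r/\operatorname{Tr}\tau^r$ is Gaussian. Its photon numbers $a_r,b_r$ and its correlation $c_r=\langle\hat a\hat b\rangle$ are

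$$
a_r=\nu_1+\varsigma\nu,\qquad b_r=\nu_2+\varsigma\nu,\qquad c_r=\nu\sqrt{\varsigma(1+\varsigma)},
$$

where $\nu_i=1/(e^{r\beta_i}-1)$ and $\nu=\nu_1+\nu_2+1$.

A heterodyne outcome $y$ has variance $b_r+1$. It leaves $A'$ in a thermal state with $a_r-c_r^2/(b_r+1)$ photons, displaced by $c_r\bar y/(b_r+1)$. The Glauber–Sudarshan representation on $B$ has the same form, with $b_r$ in place of $b_r+1$. It exists when $a_rb_r>c_r^2$, which is equivalent to $\phi(-r)>0$. Substitution gives

$$
F_y(r):=\frac{\langle y|\tau^r|y\rangle}\pi=\frac{(z_0e^{\beta_1})^r}{\pi\phi(r)}\,e^{-d(r)|y|^2}\,\Theta\big(1/\phi(r),u(r)\bar y\big), \tag{B2}
$$

$$
\tau^s=\int P_y\otimes\Lambda_y\,d^2y,\qquad P_y=(z_0e^{\beta_2})^s\,e^{d(-s)|y|^2}\,\Theta\big(t_2,u(-s)\bar y\big). \tag{B3}
$$

The function $\ln\phi$ is strictly concave where it is defined, because

$$
\phi\phi''-\phi'^2=-\varsigma(1+\varsigma)(\beta_1+\beta_2)^2e^{r(\beta_1-\beta_2)}<0.
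$$

Since $\phi(0)=1$, it follows that $t_3=\phi(1-s)^s\phi(-s)^{1-s}<1$. It also follows that $1-t_3$ has a simple zero at $s=0$, with slope $\phi'(0)-\ln\phi(1)>0$. The same is true of $1-t_2$, with slope $\phi'(0)$.

Hence $\kappa_2/\kappa_3$, $a$, and $\vartheta$ are analytic at $s=0$, and $\vartheta$ vanishes there. With $\mu=\bar n(1+hs)$, the coefficients of $\ln(W_s/p)$ are thus analytic and vanish at $s=0$. So $g_s$ is analytic there.

**Proof of Proposition 1.** Define

$$
G_y=(\pi/t_1)^s\,e^{s(1-s)(\beta_2-\beta_1)}\,e^{-\vartheta|y|^2}\,\Theta(t_3,a\bar y),\qquad M_y=G_y\otimes\Lambda_y.
$$

The Glauber–Sudarshan representation of $t_3^{\hat n}$, together with the action of $\lambda^{1/2}$ on coherent states, gives

$$
\lambda^{1/2}G_y^T\lambda^{1/2}=\int W_s(x,y)\,|x\rangle\langle x|\,d^2x.
$$

Regard the purified output of an isometry $K$ on $\Phi_\lambda^{\otimes n}$ as an operator $\varphi$ with $\Vert\varphi\Vert_2=1$. Then, up to a transpose, $\omega_K(y^n)=\varphi^\dagger M_{y^n}\varphi$.

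Write $F_y=F_y(1-s)$. By (B1)–(B3),

$$
(F_y^{1/2}G_yF_y^{1/2})^\alpha=F_y^{1/2}P_yF_y^{1/2}. \tag{B4}
$$

Indeed, the thermal ratios agree by the definition of $t_3$. The displacements agree by the definition of $a$, the coefficients of $|y|^2$ by that of $\vartheta$, and the constants by the prefactor of $G_y$.

Define $\mathcal M(X)_y=M_y^{1/2}XM_y^{1/2}$, $X_*=\tau^{1-s}$, and $H=\mathcal M(X_*)$. Since $F_y^{1/2}$ has dense range, (B4) implies that

$$
G_y^{1/2}\big(G_y^{1/2}F_yG_y^{1/2}\big)^{\alpha-1}G_y^{1/2}=P_y.
$$

By (B3), we obtain

$$
\mathcal M^\dagger(H^{\alpha-1})=\tau^s=X_*^{\alpha-1},\qquad\int\operatorname{Tr}H_y^\alpha\,d^2y=1. \tag{B5}
$$

These identities are preserved by tensor powers, so we keep the same notation for $n$ rounds.

We claim that $\int\Vert\mathcal M(X)_y\Vert_\alpha^\alpha\,dy\le\Vert X\Vert_\alpha^\alpha$ for $X\ge0$. Restrict $X$ to the span of finitely many eigenvectors of $X_*$. Compress the output to $|y|\le J$ and to the eigenvalues of $H_y$ in $[1/J,J]$. Consider the analytic family

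$$
X\mapsto H^{(\alpha\zeta-1)/2}\,\mathcal M\big(X_*^{(1-\alpha\zeta)/2}XX_*^{(1-\alpha\zeta)/2}\big)\,H^{(\alpha\zeta-1)/2}.
$$

Ignore multiplications by unitaries. On $\operatorname{Re}\zeta=0$, the map is then completely positive and subunital, so it contracts the operator norm. On $\operatorname{Re}\zeta=1$, it is completely positive and, by (B5), trace nonincreasing, so it contracts the trace norm. Stein interpolation at $\zeta=1/\alpha$ proves the compressed claim. Fatou's lemma removes the restrictions.

Now put $\sigma=\varphi^\dagger\varphi$. The polar decomposition gives $\varphi=\mathsf a\sigma^{s/2}$ with $\Vert\mathsf a\Vert_{2\alpha}=1$. Hence

$$
\int Q_\alpha(\omega_K\Vert\sigma)=\int\Vert\mathcal M(\mathsf a\mathsf a^\dagger)\Vert_\alpha^\alpha\le1.
$$

For the thermal channel we may take $\varphi=\tau^{1/2}$. The integral then equals one by (B5), and Lemma 4 gives $N_n\ge1$. ∎

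**Facts used in Section V.** For the thermal channel and $\alpha'$ near one,

$$
Q_{\alpha'}(\omega(y)\Vert\sigma_s)=\operatorname{Tr}\big[(F_y(1/\alpha')^{1/2}G_yF_y(1/\alpha')^{1/2})^{\alpha'}\big].
$$

By (B1), this is a decaying Gaussian function of $y$, with coefficients analytic near $(\alpha',s)=(1,0)$. Multiply by the appropriate power of $\gamma$, integrate, and normalize. The result is $\exp[(\alpha'-1)D_{\alpha'}(\hat\omega_s\Vert\gamma\otimes\sigma_s)]$, and it equals one at $\alpha'=1$. This proves the analyticity used in Lemma 9.

At $s=0$, the corresponding Petz quantity is

$$
\int\gamma^{1-\alpha'}\operatorname{Tr}[F_y(1)^{\alpha'-1}F_y(2-\alpha')]\,d^2y,
$$

which is finite for $\alpha'$ near one. It is the moment generating function, at $\alpha'-1$, of the logarithm of the eigenvalue ratio of $\rho_E^y$ and $\rho_E$. That variable has mean $I$ and variance $V(Y;E)$, which gives the expansion used in Lemma 9.

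Finally, take $\mu=\bar n$ and identify $E$ with $A'B$. Then $e_{xy}$ is proportional to $\tau^{1/2}|\bar x',y\rangle$, where $x'=x\sqrt{1+1/\bar n}$. With the same proportionality constant, $j_ye_{xy}$ is

$$
\tau^{1/2}\big(\ln F_y(1)-\ln\gamma(y)-\ln\tau\big)|\bar x',y\rangle.
$$

Since $\varsigma>0$, the operator $\ln\tau$ contains a nonzero multiple of $\hat a^\dagger\hat b^\dagger$, and no other term can cancel it. So $e_{xy}$ is not an eigenvector of $j_y$, and $V_1>0$.

## Appendix C: Proof of Proposition 7

If $W$ is admissible at $s_0$, it is admissible for all $0<s\le s_0$. For a channel $\mathcal G$, put $\kappa_s(\mathcal G)=s^{-1}\ln N_1(\mathcal G)$.

We first show that $\kappa_s$ is nondecreasing in $s$. Write the unweighted version of (5) as $\mathsf b_z\mathsf b_z^\dagger$, where $\mathsf b_z$ acts on square-integrable functions of $\check z$. Consider the analytic family

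$$
\sigma^{-\zeta/2}\,\mathsf b_z\,e^{-\zeta(g+\ln\gamma)/2},
$$

restricted to bounded $v$ and to finitely many eigenvectors of $\sigma$. On $\operatorname{Re}\zeta=0$, its integrated Hilbert–Schmidt norm is at most one. On $\operatorname{Re}\zeta=s'$, its integrated Schatten norm of index $2/(1-s')$ is at most the square root of the expression minimized in (6). Stein interpolation, followed by removal of the restrictions, gives $\kappa_s\le\kappa_{s'}$ for $s\le s'$.

Let $\kappa$ be the limit superior in the proposition, and assume that $\kappa>-\infty$. Choose $s_i\downarrow0$ realizing it, with optimal centered Gaussian channels $\mathcal G_i$. By monotonicity, $\kappa_{s_0}(\mathcal G_i)$ is bounded below. By Lemma 3(b), the covariance matrices of $\mathcal G_i(\theta_A)$ are then bounded. So a subsequence of $\mathcal G_i$ converges to a centered Gaussian channel $\mathcal G$. Continuity and monotonicity give $\kappa_s(\mathcal G)\ge\kappa$ for every $s\in(0,s_0]$.

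Fix a faithful Gaussian state $\sigma$ on the environment of $\mathcal G$. As in (18),

$$
\kappa\le s^{-1}\ln\mathbb Ee^{-sg}+D_\alpha(\hat\omega_s\Vert\gamma\otimes\sigma).
$$

Bound $D_\alpha$ by the Petz divergence of a fixed order $\alpha'>\alpha$ close to one. That divergence is finite and continuous at $s=0$, by the Gaussian formulas of [SLW18]. Let $s\downarrow0$, and then $\alpha'\downarrow1$. We obtain

$$
\kappa\le-\mathbb Eg+I(Z;E)+D(p_Z\Vert\gamma)+D(\rho_E\Vert\sigma).
$$

The last term has infimum zero over faithful Gaussian $\sigma$. ∎

## Appendix D: Proof of Lemma 10

For integers $i$, let $Q_i$ be the spectral projector of $\mathsf B$ on $((i-1)\sqrt n,i\sqrt n]$. Let $P_i$ be the spectral projector of $\mathsf A$ on $[i\sqrt n+r_n,\infty)$, taken within the support of $\rho_E^{y^n}$. Let $T_i$ project onto the range of $Q_iP_i$, and put $T_{y^n}=\sum_iT_i$.

Summing a geometric series for each eigenvalue of $\mathsf A$ on that support gives

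$$
\operatorname{Tr}[T_{y^n}\rho_E^{\otimes n}]\le\sum_ie^{i\sqrt n}\operatorname{rank}P_i\le2e^{-r_n}\prod_l\frac{p_Y^{\theta_n}(y_l)}{\gamma(y_l)}.
$$

Integration proves the first claim.

For the second claim, put $\mathsf a=(\mathsf A-\langle\mathsf A\rangle_e)/\sqrt n$ and $\mathsf b=(\mathsf B-\langle\mathsf B\rangle_e)/\sqrt n$. The expectation

$$
\langle e|e^{it_1\mathsf a}e^{it_2\mathsf b}e^{it_3\mathsf a}|e\rangle
$$

is a product over rounds. Each factor involves quadratic operators in a Gaussian state. Its Taylor expansion to second order therefore has remainder $O((1+|v_l|^6)n^{-3/2})$, with coefficients polynomial in $v_l$. The empirical averages of these coefficients converge to their honest expectations.

The commutator term has zero honest expectation, since $\operatorname{Tr}\big[\rho_E^y\,[\ln\rho_E^y,\ln\rho_E]\big]=0$. Hence the product converges to $\mathbb Ee^{i(t_1+t_3)\xi_a+it_2\xi_b}$. Here $(\xi_a,\xi_b)$ is a centered Gaussian pair with $\operatorname{Var}(\xi_a-\xi_b)=V_1$. The variable $\xi_b$ is nondegenerate, because a Gaussian state with nonzero mean is not an eigenvector of $\rho_E$.

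Fourier inversion now gives

$$
\langle e|f(\mathsf a)f'(\mathsf b)f(\mathsf a)|e\rangle\to\mathbb E[f(\xi_a)^2f'(\xi_b)] \tag{D1}
$$

whenever $1-f$ and $f'$ are smooth and compactly supported.

Pass to a subsequence along which $\langle\mathsf B\rangle_e/\sqrt n$ converges modulo one. After relabeling, the windows $Q_i$ converge to unit intervals $(\xi_i-1,\xi_i]$ for $\mathsf b$. By hypothesis, the lower threshold of $P_i$ for $\mathsf a$ is at most $\xi_i-1+wV_1+o(1)$.

Let $1-f_i$ be smooth, with values in $[0,1]$ and compact support in $(\xi_i-1+wV_1,\infty)$. For large $n$, the vector $(1-f_i(\mathsf a))e$ lies in the range of $P_i$. Therefore

$$
\Vert(I-T_i)Q_ie\Vert\le\Vert Q_if_i(\mathsf a)e\Vert.
$$

We have $1-\langle e|T_{y^n}|e\rangle=\sum_i\Vert(I-T_i)Q_ie\Vert^2$. For $|i|\le i_0$, use the last inequality, majorize $Q_i$ by a smooth function of $\mathsf b$, and apply (D1). Bound the remaining terms by $\Vert Q_ie\Vert^2$. Their sum is $O(i_0^{-2})$, since $\langle\mathsf b^2\rangle_e$ is bounded.

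Let the smooth functions tend to indicators, and let $i_0\to\infty$. This gives

$$
\limsup_n\big(1-\langle e|T_{y^n}|e\rangle\big)\le\sum_i\Pr\big[\xi_i-1<\xi_b\le\xi_i,\ \xi_a\le\xi_i-1+wV_1\big]\le\Pr[\xi_a-\xi_b\le wV_1].
$$

The last probability is $\Phi(w\sqrt{V_1})$. Every subsequence has a further subsequence of this kind, so the lemma follows. ∎
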